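# THE STARTING POINT OF THE PRIMAL-DUAL POTENTIAL REDUCTION ALGORITHM: A THRESHOLD AT ρ = 2n

Claude

*Autonomous unpublished manuscript*

**Abstract**

Iteration bounds for potential reduction algorithms contain the distance $\psi_0$ of the starting pair from the central path, which can be huge even for a good start. For Huang's separately scaled algorithm for semi-definite programming, we ask when $\psi_0$ can be replaced by $\ell=\log(2+\kappa/n)$, where $\kappa=(X^0)^{-1}\bullet X^*+(S^0)^{-1}\bullet S^*$ and $(X^*,S^*)$ is optimal. Let $L=\log(X^0\bullet S^0/\epsilon)\ge1$. If $n<\rho\le 2n-3$, no choice of step lengths inside the scaling ellipsoid gives a bound in terms of $n$, $L$ and $\ell$. If $\rho\ge2n$, damped steps need $O(\rho(L+\ell))$ iterations, and slightly curved steps need $O(\rho(L+\ell)/\sqrt{\rho-2n+1})$. The last order is exact when $\ell$ is bounded and $\rho\le4n$. Adding a partial centering phase gives $O(\sqrt nL+\sqrt{\ell\min\{\psi_0,n\ell\}})$ iterations from any interior feasible start, which is optimal in the worst case among short-step methods.

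*Key words:* Semi-definite programming, Potential reduction algorithms, Warm start, Complexity.

## 1. Introduction

We study the pair of semi-definite programs

$$\text{(PSP)}\qquad \min\ C\bullet X\quad\text{subject to}\quad A_i\bullet X=b_i,\ i=1,\dots,m,\quad X\succeq0,$$

$$\text{(PSD)}\qquad \max\ b^Ty\quad\text{subject to}\quad S=C-\sum_{i=1}^m y_iA_i\succeq0,$$

where the matrices are symmetric of order $n$ and $A\bullet B=\operatorname{tr}A^TB$. The Frobenius, spectral and nuclear norms are written $\|\cdot\|$, $\|\cdot\|_\infty$ and $\|\cdot\|_1$, and $\lambda_1$ denotes the least eigenvalue.

We store a pair as $W=\operatorname{diag}(X,S)$ and write $g(W)=X\bullet S$ for its gap. Let $F$ be the set of feasible pairs and $F_+$ the set of positive definite ones. A start $W^0\in F_+$ is given, so the optimal pairs form a nonempty compact set on which $g=0$. The goal is $g<\epsilon$, and we assume $L=\log(g(W^0)/\epsilon)\ge1$.

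The Tanabe–Todd–Ye potential function is

$$\phi(W)=\rho\log g(W)-\log\det W=(\rho-n)\log g(W)+\psi(W)+n\log n,$$

where $\psi(W)=n\log(g(W)/n)-\log\det W\ge0$ vanishes exactly on the central path. Following work on linear problems [5, 7, 9], Huang [6] reduces $\phi$ by steepest descent, with $X$ and $S$ scaled separately. He treats $\rho=n+\sqrt n$ and $\rho\ge2n+\sqrt{2n}$, and stresses that no centering steps are taken. In his analysis the larger parameter gains a constant factor in the length of the projected gradient and loses a factor $\sqrt n$ in complexity.

The bounds in [6] mention the start only through its gap. The standard argument, however, gives $O((\rho-n)L+\psi_0)$ iterations, where $\psi_0=\psi(W^0)$; see [11, 12, 15]. The term $\psi_0$ charges for every small eigenvalue of $X^0S^0$, including those that are small because the start already lies near the optimal face. A quantity that appears inside the proof of [6, Theorem 4.2] does not charge for these:

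$$\kappa=\min\{(W^0)^{-1}\bullet W^*:\ W^*\text{ optimal}\},\qquad \ell=\log(2+\kappa/n).$$

We always have $\ell\le\psi_0+2$. On the other hand, the midpoint of an optimal pair and any interior pair has $\kappa\le4n$, however large its $\psi_0$ may be.

*For which $\rho$ is the number of iterations bounded in terms of $n$, $L$ and $\ell$ alone?* We have not seen this question asked. Its answer separates Huang's two parameters.

1. For $n<\rho\le2n-3$ there is no such bound, for any step lengths inside the scaling ellipsoid (Theorem 3.2). This range contains $n+\sqrt n$ when $n\ge6$.
2. For $\rho\ge2n$ there is one, provided the step is damped or slightly curved (Theorem 4.2). For curved steps, bounded $\ell$ and $\rho\le4n$, the worst case is $\Theta(nL/\sqrt{\rho-2n+1})$.
3. The same estimates give a method with $O(\sqrt nL+\sqrt{\ell\min\{\psi_0,n\ell\}})$ iterations. No short-step method has a better worst case (Theorems 5.1 and 5.2).
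4. Some change in Huang's step is necessary: straight steps of fixed length admit no such bound for large odd $n$, whatever $\rho>n+1$ is. Short steps with the symmetric Nesterov–Todd scaling admit none either (Section 6).

Several other ways to treat an uncentered start are known. Target-following methods [8, 14] replace $\psi_0$ by $\sqrt n$ times the logarithm of a ratio of eigenvalues of $X^0S^0$. The scheme of Dvurechensky and Nesterov [4] centers in about $\sqrt{\psi_0\log R}$ steps, where $R$ is the diameter of a level set in the local norm at $W^0$. Given a bound on $\kappa$, one can also add a bounding constraint and use a two-phase barrier method [11]. This takes $O(\sqrt n(L+\ell+\log n))$ steps, so we do not claim that order as new for interior-point methods in general.

The bound in item 3 is never of larger order than these, and it can be polynomially smaller. If $L=1$, $\ell\approx n$, and $\psi_0\approx n^{3/2}$ comes mainly from one eigenvalue, it is $O(n^{5/4})$. Each of the earlier bounds is then of order at least $n^{3/2}$.

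Tracking $W^{-1}\bullet W^*$ is a device from mirror descent [2]. De Marchi, Malitsky and Taylor [3] use it for logarithmic barriers, with bounds that are linear in its initial value. Our curved step approximates a line in the Legendre coordinates of Bayer and Lagarias [1]. A threshold near $2n$ also occurs for a different property, the convexity of $e^\phi$ [16].

## 2. The Search Directions

Let $\mathcal L$ be the space of matrices $\operatorname{diag}(\triangle X,\triangle S)$ with $A_i\bullet\triangle X=0$ for all $i$ and $\triangle S\in\operatorname{span}\{A_i\}$. Fix $W\in F_+$, and let $P$ be the orthogonal projection onto $\mathcal L_W=W^{-1/2}\mathcal LW^{-1/2}$. The primal-dual projection of [6] is

$$p=P\Big(\frac{\rho}{g(W)}\operatorname{diag}(X^{1/2}SX^{1/2},\,S^{1/2}XS^{1/2})-I\Big).$$

Note that $\|p\|\le\sqrt2(\rho+\sqrt n)$. For $D\in\mathcal L_W$ put $W[D]=W^{1/2}(I+D)W^{1/2}$. We call $\|D\|$ the *length* of the step from $W$ to $W[D]$. The steps of length at most 1 form the scaling ellipsoid.

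**Lemma 2.1.** *For $D\in\mathcal L_W$ and $U\in F$,*

$$p\bullet D+\operatorname{tr}D=\rho\Big(\frac{g(W[D])}{g(W)}-1\Big),\tag{1}$$

$$1\le W^{-1}\bullet U\le\frac{g(W)+g(U)}{\lambda_1(XS)}.\tag{2}$$

*Moreover $\ell\le\psi_0+2$.*

*Proof.* On $\mathcal L$ we have $\triangle X\bullet\triangle S=0$, so the gap changes by exactly $S\bullet\triangle X+X\bullet\triangle S$. This gives (1), as in [6, Lemma 4.1]. For $U=\operatorname{diag}(X',S')$ it also gives $S\bullet X'+X\bullet S'=g(W)+g(U)$. Now (2) follows from $\lambda_1(XS)X^{-1}\preceq S\preceq g(W)X^{-1}$ and the same inequalities with $X$ and $S$ exchanged.

Let $x_1\le\dots\le x_n$ be the eigenvalues of $nX^0S^0/g(W^0)$. Then $\psi_0=\sum(x_i-1-\log x_i)\ge-1-\log x_1$. By (2), $\kappa/n\le1/x_1\le e^{\psi_0+1}$, which proves the last claim. ∎

Put $Q(D)=D^2(I+D)^{-1}$, so that $(I+D)^{-1}=I-D+Q(D)$. Given $h\ge0$, let $\beta=h\|p\|$ and define

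$$D_0=0,\qquad D_j=-hp+PQ(D_{j-1}).\tag{3}$$

The *step of order $j$* goes from $W$ to $W[D_j]$. We call it *straight* if $j=1$ and $\beta\le1$. This is Huang's step of length $\beta$. We call it *curved* if $j\ge2$ and $\beta\le1/8$. All applications of $P$ in (3) use the factorizations already computed for $p$.

**Lemma 2.2.** *If $\beta\le1/8$, then for all $j\ge1$,*

$$\|D_j\|\le\tfrac43\beta,\qquad\|D_j+hp\|\le\tfrac4{15}\beta,\qquad0\le\operatorname{tr}Q(D_j)\le\tfrac{32}{15}\beta^2,$$

$$\|D_{j+1}-D_j\|\le\|Q(D_j)-Q(D_{j-1})\|_1\le(4\beta)^j\beta.$$

*Proof.* Let $r=4\beta/3\le1/6$. If $\|D\|\le r$, then $Q(D)\succeq0$ and

$$\|Q(D)\|\le\operatorname{tr}Q(D)\le\tfrac65r^2=\tfrac{32}{15}\beta^2\le\tfrac4{15}\beta.$$

The first three bounds follow by induction.

We have $Q(D)=\sum_{i\ge2}(-D)^i$. The nuclear norm of a product of two or more matrices is at most the product of their Frobenius norms. Hence, for $\|D\|,\|D'\|\le r$,

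$$\|Q(D)-Q(D')\|_1\le\sum_{i\ge2}ir^{i-1}\|D-D'\|\le4\beta\|D-D'\|.$$

Since $\|D_1-D_0\|=\beta$, induction completes the proof. ∎

A step of order $j$ is *admissible* if $h\le1/8$, $\beta\le1/8$ and $(4\beta)^j\|p\|\le1/8$. With $\hat p=\max\{1,\|p\|\}$, each of the following rules gives admissible steps.

- **Rule A (damped):** $h=1/(32\hat p^2)$ and $j=1$.
- **Rule B (curved):** $h=1/(8\hat p)$ and $j=\lceil\log_2(8\hat p)\rceil$.

**Lemma 2.3.** *Let $\rho>0$, let $W^+=W[D]$ be an admissible step, and put $Q=Q(D)$. Then*

$$\operatorname{tr}Q\le\tfrac4{15}h\|p\|^2,\qquad p\bullet D+\operatorname{tr}Q\le-\tfrac7{15}h\|p\|^2,\qquad|\operatorname{tr}D|\le\tfrac43\sqrt{2n}\,h\|p\|.\tag{4}$$

*For $U\in F$, the numbers $M=W^{-1}\bullet U$ and $M^+=(W^+)^{-1}\bullet U$ satisfy*

$$M^+-M\le h\Big(2n-\rho+\rho\frac{g(U)}{g(W)}-\frac78M\Big)-\operatorname{tr}D+\operatorname{tr}Q.\tag{5}$$

*Proof.* Lemma 2.2 gives $p\bullet D\le-\frac{11}{15}h\|p\|^2$. Together with $h\le1/8$, it also gives the rest of (4).

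Let $D=D_j$ and $R=Q(D_j)-Q(D_{j-1})$. By admissibility, $\|R\|_1\le h/8$. By (3), the matrix $Q-D-hp-R$ is orthogonal to $\mathcal L_W$. Put $V=W^{-1/2}UW^{-1/2}\succeq0$. Then $V-I\in\mathcal L_W$ and $\operatorname{tr}V=M$, so

$$M^+-M=V\bullet(Q-D)=(V-I)\bullet(hp+R)-\operatorname{tr}D+\operatorname{tr}Q.$$

By (1), $(V-I)\bullet p=2n-\rho+\rho g(U)/g(W)-M$. By (2), $M\ge1$, so $\|V-I\|_\infty\le M$ and $(V-I)\bullet R\le hM/8$. This proves (5). ∎

## 3. The Number of Iterations with ρ ≤ 2n − 3

On the central path, the barrier terms of $\phi$ resist a decrease of the gap with total weight $n$. Near the boundary this weight can be almost $2n$, as the next lemma shows.

**Lemma 3.1.** *Let $\rho>n\ge4$, $1\le s\le n-3$ and $\eta=\rho/(2n-2-s)-1$. For every $K$ and every $\zeta>0$, there are an instance and a start with $\kappa\le3$ such that every sequence of straight or curved steps satisfies*

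$$\log\frac{g(W^0)}{g(W^k)}\le\frac{2k\max\{\eta,0\}}{\sqrt s}+\zeta\qquad(k\le K).$$

*Proof.* Put $r=n-2-s$. Take $m=2$, $b=(H,H)^T$, and

$$C=\operatorname{diag}(H,0,0_r,0_s),\qquad A_1=\operatorname{diag}(-1,1,I_r,0_s),\qquad A_2=\operatorname{diag}(0,1,0_r,I_s).$$

These data are invariant under conjugation by $\{\pm1\}^2\times O(r)\times O(s)$. The invariant feasible pairs have the form

$$X=\operatorname{diag}\big(u-v,\ H-v,\ \tfrac urI_r,\ \tfrac vsI_s\big),\qquad S=\operatorname{diag}(H-t,\ t+z,\ tI_r,\ zI_s),$$

and $g=H(u-v+t+z)$. The pair with $u=v=t=z=0$ is optimal. At an invariant $W$, the maps $P$ and $Q$ commute with the group. So all iterates remain invariant, and $P$ may be replaced by the projection onto the invariant part of $\mathcal L_W$.

Put $H=1/\delta$ and write $\delta v$ in place of $v$. Up to constant positive factors, which do not affect the steps, the gap is $u-\delta v+t+z$ and the diagonal entries of $W$ are

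$$u-\delta v,\quad1-\delta^2v,\quad u\ (r\text{ times}),\quad v\ (s\text{ times}),$$
$$1-\delta t,\quad t+z,\quad t\ (r\text{ times}),\quad z\ (s\text{ times}).\tag{6}$$

Start at $u=r+1$, $v=1$, $(t,z)=\frac{n-1}{n-2}(r,s)$. Then $\kappa\le(1-\delta^2)^{-1}+(1-\delta t)^{-1}\le3$ for small $\delta$.

The list (6) defines an iteration in $(u,v,t,z)$ for $\delta=0$ as well, and we analyze this case first. Let $E$ be the diagonal 0–1 matrix marking the entries $u$, $t+z$, $t$ and $z$. There are $q=2n-2-s$ of them. Let $E'$ mark the $s$ entries $v$. Both matrices lie in $\mathcal L_W$.

Suppose that $(u,t,z)$ is a positive multiple of its initial value. For the scaled direction $D$ given by $(\triangle u,\triangle v,\triangle t,\triangle z)$, we have

$$E\bullet D=(r+1)\frac{\triangle u}u+\frac{\triangle t+\triangle z}{t+z}+r\frac{\triangle t}t+s\frac{\triangle z}z=q\,\frac{\triangle u+\triangle t+\triangle z}{u+t+z}.$$

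So (1) gives $p=\eta E-E'$, and $\|p\|^2=q\eta^2+s$. By (3), $D_j=d_jE+d_j'E'$, where

$$d_j=-h\eta+\frac{d_{j-1}^2}{1+d_{j-1}}\ge-h\eta.$$

The step multiplies $(u,t,z)$ and the gap by $1+d_j$, so our supposition persists. The variable $v$ stays positive.

If $\eta\le0$, the gap does not decrease. If $\eta>0$, then $h\|p\|\le1$ gives $h\eta\le\min\{\eta/\sqrt s,1/2\}$, so $\log g$ decreases by at most $2\eta/\sqrt s$. This proves the inequality for $\delta=0$, with $\zeta=0$.

Finally, the subspace defined by (6) has constant dimension four and depends continuously on $(\delta,u,v,t,z)$. By Lemma 2.2, $D_j$ converges uniformly as $j\to\infty$. After adjoining $j=\infty$, the step parameters $(j,\beta)$ therefore range over a compact set, and the step depends continuously on them. Hence the first $K$ iterates converge to those for $\delta=0$ as $\delta\to0$, uniformly over all choices of steps. A small enough $\delta>0$ proves the lemma. ∎

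**Theorem 3.2.** *Let $n\ge4$, and allow any sequence of straight or curved steps.*

(a) *If $n<\rho\le2n-3$, then for every $K$ there are an instance and a start with $\kappa\le3$ for which the gap cannot be halved in $K$ steps.*

(b) *If $2n\le\rho\le4n$ and $\sigma=\rho-2n+1$, then for every $L$ there are an instance and a start with $\kappa\le3$ that need more than $nL/(25\sqrt\sigma)$ steps.*

*Proof.* For (a) take $s=1$, so that $\eta\le0$.

For (b) take $s=\min\{\lceil\sigma\rceil,n-3\}$. Since $1\le\sigma\le2n+1\le9(n-3)$, we have $\sigma/9\le s\le2\sigma$. Then $\eta=(\sigma+1+s)/(2n-2-s)\le4\sigma/n$, so $2\eta/\sqrt s\le24\sqrt\sigma/n$. Apply Lemma 3.1 with $\zeta=L/50$. ∎

## 4. The Number of Iterations with ρ ≥ 2n

Throughout this section $\rho\ge2n$ and $\sigma=\rho-2n+1$. The algorithm still descends along the projected gradient of $\phi$. For the analysis only, we fix $U\in F$ and measure progress by a second function,

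$$\Phi(W)=\rho\log g(W)+8\rho\log\Big(1+\frac{W^{-1}\bullet U}{8\rho}\Big).$$

**Lemma 4.1.** *If $4\rho\,g(U)\le\sigma g(W)$, then every admissible step satisfies*

$$\Phi(W^+)-\Phi(W)\le-\frac h8\big(\|p\|^2+\sigma\big).$$

*Proof.* Use the notation of Lemma 2.3 and put $\gamma=8\rho/(8\rho+M)$. By concavity of the logarithm and (1),

$$\Phi(W^+)-\Phi(W)\le p\bullet D+\operatorname{tr}D+\gamma(M^+-M).$$

Substituting (5) and using (4), we obtain

$$\Phi(W^+)-\Phi(W)\le-\tfrac7{15}h\|p\|^2+(1-\gamma)\operatorname{tr}D-\gamma h\big(\tfrac34\sigma-1+\tfrac78M\big).$$

We have $1-\gamma=\gamma M/(8\rho)$ and $\rho\ge2n$. So (4) and the inequality $\frac43xy\le\frac29x^2+2y^2$ give

$$(1-\gamma)\operatorname{tr}D\le h\big(\tfrac29\|p\|^2+4n(1-\gamma)^2\big)\le h\big(\tfrac29\|p\|^2+\tfrac14\gamma M\big).$$

Therefore

$$\Phi(W^+)-\Phi(W)\le-h\Big[\tfrac{11}{45}\|p\|^2+\gamma\big(\tfrac34\sigma-1+\tfrac58M\big)\Big].$$

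Since $\sigma\ge1$ and $M\ge1$, the inner bracket is at least $(\sigma+M)/8$. Since $\sigma\le8\rho$, we have $\gamma(\sigma+M)\ge\sigma$. ∎

The algorithm needs no knowledge of $U$ or $\kappa$.

**Potential Reduction Algorithm**

> Given $W^0\in F_+$, $\rho\ge2n$ and $\epsilon>0$, set $k=0$.
> **while** $g(W^k)\ge\epsilon$ **do**
> compute $p$ at $W^k$, and take $h$ and $j$ from Rule A or Rule B;
> compute $D_j$ by (3), and set $W^{k+1}=W^k[D_j]$, $k=k+1$.
> **end**

**Theorem 4.2.** *Let $\rho\ge2n$. From any $W^0\in F_+$, the number of iterations is at most*

$$1+256\rho(L+8\ell)\ \text{ with Rule A},\qquad1+\frac{64\rho(L+8\ell)}{\sqrt\sigma}\ \text{ with Rule B}.$$

*The bounds remain true if $\kappa$ is replaced by $(W^0)^{-1}\bullet U$ for any $U\in F$ with $g(U)\le\sigma\epsilon/(4\rho)$.*

*Proof.* Suppose that $g(W^k)\ge\epsilon$ for $k=0,\dots,K$. Then Lemma 4.1 applies to each of the first $K$ steps, and $\Phi(W^K)\ge\rho\log\epsilon$. Hence

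$$\sum_{k<K}h_k(\|p_k\|^2+\sigma)\le8\rho(L+8\ell).$$

With Rule A each term is at least $h\hat p^2=1/32$. With Rule B each term is at least $h\hat p\sqrt\sigma=\sqrt\sigma/8$. ∎

For $\rho=2n+\sqrt{2n}$, Rule A thus gives the bound $O(nL)$ announced in [6] from every start with $\ell=O(L)$, however poorly centered.

**Corollary 4.3.** (a) *Let $n\ge4$ and $2n\le\rho\le4n$. Over starts with $\kappa\le4n$, Rule B takes $\Theta(nL/\sqrt\sigma)$ iterations in the worst case, and no choice of straight or curved steps improves this order. It is $n^{3/4}L$ for $\rho=2n+\sqrt{2n}$ and $\sqrt nL$ for $\rho=4n$.*

(b) *Suppose that some $N$ feasible steps of length at most $1/2$, in arbitrary directions, lead from $W^0$ to a gap of at most $\epsilon/8$. Then Rule B with $\rho=4n$ stops within $O(\sqrt nN)$ iterations.*

*Proof.* Part (a) combines Theorems 3.2(b) and 4.2.

In (b), the endpoint $U$ satisfies $2^{-N}W^0\preceq U\preceq(3/2)^NW^0$. So both $L$ and $\log(2+(W^0)^{-1}\bullet U/n)$ are $O(N)$. Since $\sigma/(4\rho)>1/8$, the last sentence of Theorem 4.2 applies. ∎

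## 5. The Optimal Dependence on the Starting Point

If $\psi_0$ is much smaller than $n\ell$, it pays to center first, but only until $W^{-1}\bullet W^*$ is small. Put $\mu=n/g(W^0)$. A *centering step* is a Rule B step with $\rho=\mu g(W)$. For $B=1,2,4,\dots$ make the following two runs, each starting at $W^0$, and stop as soon as some iterate has $g<\epsilon$:

1. $B$ steps of Rule B with $\rho=4n$;
2. $B$ centering steps, followed by $B$ steps of Rule B with $\rho=4n$.

**Theorem 5.1.** *From any $W^0\in F_+$, this method stops after*

$$O\Big(\sqrt nL+\sqrt{\ell\min\{\psi_0,\,n\ell\}}\Big)$$

*steps in total. Each step has length at most $1/6$ and applies one projection $P$ at most $O(\log(2n+\psi_0))$ times.*

*Proof.* By Theorem 4.2, the first run succeeds once $B$ exceeds a constant multiple of $\sqrt n(L+\ell)$. Since $B$ doubles, it remains to show that the second run succeeds once $B$ exceeds a constant multiple of $\sqrt nL+\sqrt{\ell\psi_0}$.

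Consider the penalized function $f(W)=\mu g(W)-\log\det W$ of [6]. We have $-\log\det(I+D)\le\operatorname{tr}Q-\operatorname{tr}D$. So by (1) and (4), a centering step decreases $f$ by at least $\frac7{15}h\|p\|^2$. With $x=g(W)/g(W^0)$ we can write $f=n(x-\log x)+\psi(W)+n\log\mu$. Hence, throughout the centering phase,

$$\tfrac7{15}\sum_kh_k\|p_k\|^2\le\psi_0,\qquad x\le2(1+\psi_0/n).\tag{7}$$

In particular $\rho\le2(n+\psi_0)$, which bounds the order $j$ as claimed.

Let $U$ be an optimal pair attaining $\kappa$. By (4), $-\operatorname{tr}D\le h(\frac15\|p\|^2+5n)$. So (4) and (5) give

$$M^+-8n\le\big(1-\tfrac78h\big)(M-8n)+\tfrac7{15}h\|p\|^2.$$

Put $T=\sum_{k<B}h_k$. By (7), the value of $M$ after the centering phase is at most $8n+\psi_0+\kappa e^{-7T/8}$.

As in [4], the Cauchy–Schwarz inequality bounds $T$ from below:

$$B/8=\sum_{k<B}h_k\hat p_k\le\sqrt{T\big(T+\tfrac{15}7\psi_0\big)}.$$

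Suppose that $B\ge17\sqrt{\ell(\ell+\psi_0)}$. This quantity is $O(1+\sqrt{\ell\psi_0})$, because $\ell\le\psi_0+2$. Then $T\ge2\ell$, and so $M\le9n+\psi_0$. By (7) and Theorem 4.2, the second phase needs

$$O\big(\sqrt n(L+\log(1+\psi_0/n))\big)=O\big(\sqrt nL+\sqrt{\psi_0}\big)$$

steps. Since $\ell\ge\log2$, the proof is complete. ∎

**Theorem 5.2.** *Let $n\ge4$, $L\ge2$ and $3\le\Lambda\le\Psi$. There are an instance and a start with $\ell\le\Lambda$ and $\psi_0\le\Psi$ from which every sequence of feasible steps of length at most $1/2$ needs*

$$\Omega\Big(\sqrt nL+\sqrt{\Lambda\min\{\Psi,\,n\Lambda\}}\Big)$$

*steps to reach $g<\epsilon$.*

*Proof.* It suffices to give one example for each term. The first is due to Nesterov and Todd [13]. A central start has $\kappa=n$ and $\psi_0=0$. Since $\psi\ge0$, the quantity $\log\det W$ must then fall by at least $nL$, and one step lowers it by at most $\sqrt{2n}$.

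For the second term put $a=\Lambda-1$ and $s=\lfloor\min\{n/4,\Psi/a\}\rfloor\ge1$. Let the primal feasible set be

$$\{\operatorname{diag}(tI_s,(1-t)I_{n-s}):0\le t\le1\},$$

and let $C=S^0=I$. Start at $t_0=e^{-a}$. Then $g(W^0)\le n(1-t_0)$, which gives $\psi_0\le sa\le\Psi$. By (2), $\kappa\le ne^a$, so $\ell\le\Lambda$.

The gap is always at least $(n-2s)(1-t)\ge n(1-t)/2$, and $\epsilon<n/4$. So $t$ must exceed $1/2$. One step multiplies $t$ by at most $1+1/\sqrt s$. Hence at least $\sqrt s(a-\log2)\ge a\sqrt s/2$ steps are needed. ∎

## 6. Fixed Step Lengths and Symmetric Scaling

The algorithm printed in [6] takes straight steps of one fixed length. We show that Theorem 4.2 does not extend to it. Muramatsu [10] used the curvature of the cone to defeat fixed steps in affine scaling. Here the same curvature lets entries that are negligible for the gap hold back one that matters.

**Theorem 6.1.** *Let $0<\beta<1$, let $n$ be odd and sufficiently large in terms of $\beta$, and let $\rho>n+1$. There are an instance and a family of starts with bounded $\kappa$ on which the number of straight steps of length $\beta$ needed to halve the gap is unbounded.*

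*Proof.* Write $n=2J+3$ and $B(c)=\begin{pmatrix}c&u\\u&y\end{pmatrix}$. Let the dual problem be to minimize $H-x+y$ over $(x,u,y)$ subject to

$$S=\operatorname{diag}\big(H-x,\ B(x),\ B(1),\dots,B(1)\big)\succeq0,$$

with $J$ copies of $B(1)$. The optimal slack $S^*$ is attained at $(H,0,0)$. The primal constraints are $X\bullet\partial_xS=-1$, $X\bullet\partial_uS=0$ and $X\bullet\partial_yS=1$. They have positive diagonal solutions, and the gap is $X\bullet S^*+H-x+y$.

Replace $(u,y)$ by $(\sqrt\delta\,u,\delta y)$. This acts on $S$ by a congruence, so its only effect on the iteration is that the gap becomes $g=X\bullet S^*+H-x+\delta y$. Put $\mu=\rho/g$. The primal block of $p$ depends only on $X$ and $\mu$. The dual step $\triangle S$ is characterized by

$$Z\bullet\partial_xS=-\mu,\qquad Z\bullet\partial_uS=0,\qquad Z\bullet\partial_yS=\mu\delta,\tag{8}$$

where $Z=S^{-1}-h^{-1}S^{-1}\triangle S\,S^{-1}$. Wherever $p\ne0$, the iteration is continuous in $\delta$ and in the iterate, including at $\delta=0$. We construct an orbit with constant gap for $\delta=0$.

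We seek a step that fixes $X$ and $x$ and maps $(u,y)$ to $((1+a)u,(1+a)^2y)$. Such a step preserves the number $\omega=cy/(cy-u^2)$ of each block $B(c)$. Multiplying out the $2\times2$ matrices, we find that the corresponding block of $Z$ satisfies

$$cZ_{11}=\omega-\frac{a^2\omega(\omega-1)}h,\qquad2uZ_{12}=2(\omega-1)\Big(\frac{a+a^2\omega}h-1\Big),$$

$$yZ_{22}=\omega\Big(1-\frac{2a+a^2\omega}h\Big).$$

The block contributes $a^2(2+2\omega+4a\omega+a^2\omega^2)$ to the squared length of the step.

Give $B(x)$ the value $\omega_1=w/a^2$, where $w=h+a+a^2$. For this block $xZ_{11}=-a\omega_1/h$. Let $\omega$ now denote the value for $B(1)$, and put $a=\xi/J$. The last two equations of (8) and the condition on the length become

$$\frac{2(h+a)(2+a)}h+2\xi(\omega-1)\Big(\frac{a+a^2\omega}h-1\Big)=0,$$

$$-\frac{w(3+a)}h+\xi\omega\Big(1-\frac{2a+a^2\omega}h\Big)=0,$$

$$2a^2+2w+4aw+w^2+\xi a(2+2\omega+4a\omega+a^2\omega^2)=\beta^2.$$

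At $1/J=0$ these read $\xi(\omega-1)=2$, $\xi\omega=3$ and $2h+h^2=\beta^2$. The solution $\xi=1$, $\omega=3$, $h=\sqrt{1+\beta^2}-1$ has a nonsingular Jacobian. By the implicit function theorem, there is a nearby solution for every large $J$. We realize it with $y=1$, $u^2=1-1/\omega$ and $x=u^2/(1-1/\omega_1)$.

For $H>x$, the first equation of (8) holds when

$$\mu=\frac1{H-x}+\frac{a\omega_1}{hx}.$$

Take $X$ to be the primal point of the central path with gap $n/\mu$. Then the primal block of $p$ vanishes, and $0\le\mu X\bullet S^*\le n$. It remains to arrange $\mu g=\rho$, that is,

$$\mu X\bullet S^*+1+(H-x)\frac{a\omega_1}{hx}=\rho.$$

The left side is continuous in $H$. It is at most $n+1+o(1)$ as $H\downarrow x$, and it tends to infinity with $H$. So a solution $H$ exists.

All of these conditions are preserved by the step, so the gap is constant along the orbit for $\delta=0$. By continuity, for any $K$ the gap is not halved in $K$ steps once $\delta>0$ is small. Finally, for any optimal $X^*$ we have $\kappa\le X^{-1}\bullet X^*+H\omega_1/x+J\omega$, which does not depend on $\delta$. ∎

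The separate scaling also matters. With the symmetric scaling of Nesterov and Todd [12], the direction for $\phi$ is the element of $\mathcal L$ satisfying

$$\triangle X+G\triangle S\,G=\frac g\rho S^{-1}-X,\qquad\text{where }G\succ0,\ GSG=X.$$

**Proposition 6.2.** *Let $\rho>n$ and $\theta=\rho\lambda_1(X^0S^0)/g(W^0)$. On every instance, $K$ steps of length less than $1$ along this direction leave $g\ge g(W^0)/2$ whenever $4^{K+1}\theta\le1$.*

*Proof.* Consider a step $t(\triangle X,\triangle S)$ with $t\ge0$. After a congruence we may assume that $G=I$ and that $X=S$ is diagonal, with least entry $\sqrt{\lambda_1}$, where $\lambda_1=\lambda_1(XS)$. The corresponding diagonal entry of the defining equation gives $t(g/(\rho\lambda_1)-1)\le\sqrt2$.

The new gap is at least $(1-t)g$. Since $W^+\preceq2W$, the new $\lambda_1$ is at most $4\lambda_1$. By induction on $k<K$, the gap is at least $g(W^0)/2$ before step $k$, and $t_k\le6\cdot4^k\theta$. Indeed, these bounds on $t_k$ sum to at most $1/2$. ∎

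The starts in Lemma 3.1 have $\kappa\le3$ and $\theta\to0$ as $\delta\to0$. So short symmetrically scaled steps have no bound in terms of $n$, $L$ and $\ell$ for any $\rho>n$.

## 7. Conclusions

The two parameters of [6] lie on opposite sides of a threshold. For $n<\rho\le2n-3$, the algorithm can stall for arbitrarily long at a start with $\kappa\le3$. For $\rho\ge2n$, with damped or curved steps, it pays for the start only through $\ell$. The reason is that the second function $\Phi$ then decreases along the descent direction of $\phi$. The same estimates determine the worst-case complexity of short-step methods in terms of $n$, $L$, $\ell$ and $\psi_0$.

We have not settled the interval $2n-3<\rho<2n$. Our lower bounds concern steps inside the scaling ellipsoid and do not cover line searches that leave it.
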